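# Nearly optimal column pairings for the randomized symmetric Gauss-Seidel method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The randomized symmetric Gauss-Seidel method splits the columns of a matrix of full column rank into fixed pairs, and minimizes the residual exactly over one pair per step. We study how well the pairs can be chosen. For every such rational matrix, we compute a pairing and fixed sampling probabilities in expected polynomial time. Their worst-case number of steps for halving the root mean square error is within an absolute constant factor of the best possible over all pairings and all adaptive selection rules. When sampling must be uniform, we approximate the best convergence gap within a polylogarithmic factor in randomized quasi-polynomial time, and show that a constant factor is NP-hard. For blocks of any fixed size of at least three, even an exponential factor is NP-hard. The preprocessing costs more than one direct solve.

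**Keywords:** randomized symmetric Gauss-Seidel; linear least squares; column ordering; block Jacobi; electrical networks; approximation algorithms

**Mathematics Subject Classification:** 65F10, 65F20, 68W25

## 1. Introduction

Our subject is the least squares problem

$$\min_{x\in\mathbb R^n}\|Ax-b\|, \tag{1.1}$$

in which $A\in\mathbb R^{m\times n}$ has linearly independent columns $A_1,\dots,A_n$, $n\ge2$, and the norm is Euclidean. Its solution is $x_*=A^\dagger b$. The randomized Gauss-Seidel method of Leventhal and Lewis [1] corrects one coordinate at a time. Niu and Zheng [2] made the sampling depend on the residual, and Liao et al. [3] used two columns per step.

We start from the randomized symmetric Gauss-Seidel (RSGS) method of Sha and Zhang [4]. It samples one index $i$ by a residual criterion, sets $B=\{i,n-i+1\}$, and computes

$$x_{k+1}=x_k+I_BA_B^\dagger(b-Ax_k), \tag{1.2}$$

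where the subscript $B$ selects columns. For even $n$, their estimate is

$$\mathbb E\|x_{k+1}-x_*\|_{A^\top A}^2\le\Big(1-\frac{\lambda_{\min}(A^\top A)}{\|A\|_F^2-2\min_i\|A_i\|^2}\Big)^k\Big(1-\frac{\lambda_{\min}(A^\top A)}{\|A\|_F^2}\Big)\|x_0-x_*\|^2_{A^\top A}.$$

This estimate is the same for every ordering of the columns. The true speed can change by an arbitrarily large factor, already for $n=4$ (Section 4). We therefore ask which columns should be paired.

A *pairing* is a partition of $[n]$ into pairs, with one singleton if $n$ is odd. Every pairing becomes the symmetric one after a reordering. We measure a partition $\mathcal P$ in two ways.

- Let $\tau(\mathcal P)$ be the least $k$ such that, for every $b$ and $x_0$, some sequence of $k$ steps (1.2) with blocks in $\mathcal P$ reduces $\|x-x_*\|_{A^\top A}$ by at least half. No selection rule does better in the worst case, even one that knows $x_*$.
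- Let $\Lambda(\mathcal P)=1/\lambda_{\min}(D_{\mathcal P}^{-1}A^\top A)$, where $D_{\mathcal P}$ is the block diagonal part of $A^\top A$. Under uniform sampling, the sharp one-step factor for the expected squared error is $1-1/(|\mathcal P|\Lambda(\mathcal P))$.

Write $\tau_*$ and $\Lambda_*$ for the minima over pairings. For rational $A$ we prove three results.

1. A pairing and fixed probabilities with convergence factor $1-1/(C\tau_*)$ can be found in expected polynomial time, where $C$ is an absolute constant (Theorem 1). These probabilities replace the residual criterion of [4].
2. A pairing with $\Lambda(\mathcal P)\le\operatorname{polylog}(n)\,\Lambda_*$ can be found in randomized quasi-polynomial time (Theorem 2).
3. A constant factor is NP-hard for $\Lambda_*$. For any fixed block size $s\ge3$, an exponential factor is NP-hard for both measures (Theorem 3).

Section 2 discusses earlier work. Section 3 contains the method and its analysis, Section 4 gives the hard examples, and Section 5 concludes.

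## 2. Related work

Thoppe, Borkar and Garg [5] bounded the rate of greedy block coordinate descent through $\Lambda(\mathcal P)$. They posed the problem of finding a good partition and offered heuristics. Vecharynski et al. [6] proposed a partitioning heuristic for block Jacobi preconditioning. The pavings of Needell and Tropp [7] make the individual blocks well conditioned, but are not compared with the fastest partition. Tu et al. [8] showed that a fixed partition can be much slower than fresh random blocks. We know of no earlier approximation guarantee relative to the best partition of an arbitrary matrix.

More is known when the blocks are given. Gower and Richtárik [9] optimized the probabilities by semidefinite programming. Demmel [10] compared block Jacobi with the best preconditioner of the same pattern. Jambulapati et al. [11] optimized over nonnegative combinations of prescribed matrices. None of these treats the combinatorial constraint that the chosen blocks be disjoint.

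Our rounding problem is related to the thin matchings of Anari et al. [12]. Haqi and Oveis Gharan [13] obtained polylogarithmic thinness, and [14, Corollary 18] obtains $O(\log n)$. Combined with our relaxation, the latter would give $C=O(\log^2n)$. Lemma 6 proves an energy estimate with an absolute constant. It asks for less than thinness on every cut, and it suffices here.

Several ingredients are borrowed. Lemma 1 is a form of the little Grothendieck inequality, or Nesterov's $\pi/2$ theorem [15]. The lower bound in Lemma 2 is a form of Gao's inequality for successive projections [16]. Lemma 8 is a matrix version of the recursive rounding that Li, Xu and Zhang [17] used for robust paths. The nested graphs in Section 4 follow Kasperski and Zieliński [18].

## 3. The reordered randomized symmetric Gauss-Seidel method

Put $z_i=x_iA_i$ and $z_B=\sum_{i\in B}z_i$, and define $\Phi$ by the first of the formulas

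$$\Phi(\mathcal P)=\max_{\|Ax\|=1}\sum_{B\in\mathcal P}\|z_B\|,\qquad \Lambda(\mathcal P)=\max_{\|Ax\|=1}\sum_{B\in\mathcal P}\|z_B\|^2 .$$

When constructing a pairing for odd $n$, we add a dummy index with $z_i=0$. Pairings are then perfect matchings.

### 3.1. Optimized sampling

We use standard facts about electrical networks [19] and network flows [20]. A *network* is a finite set $V$ with conductances $c_e\ge0$ on its pairs. The pairs with $c_e>0$ are its edges. Orient each pair $e=(u,v)$, and put

$$\nabla_ef=f(u)-f(v),\qquad \mathcal D(f)=\sum_ec_e(\nabla_ef)^2=f^\top Lf .$$

A *flow* $F$ is a real function on the pairs, and $\operatorname{div}F$ is outflow minus inflow. The energy of a charge $q\in\mathbb R^V$ is

$$\mathcal E(q)=\min_{\operatorname{div}F=q}\sum_e\frac{F_e^2}{c_e}=\sup_f\big(2q^\top f-\mathcal D(f)\big),$$

where the minimum is over flows supported on edges. The minimizer is the electrical current $c_e\nabla_e\varphi$ of a potential $\varphi$.

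In a connected network, put $\chi_e=(L^\dagger)^{1/2}(\mathbf 1_u-\mathbf 1_v)$. Then $R_e=\|\chi_e\|^2$ is the effective resistance, and $\sum_ec_e\chi_e\chi_e^\top$ is the projector onto $\mathbf 1^\perp$. We also use

$$W=\sum_ec_eR_e^2,\qquad \|F\|_c=\sup_{\mathcal D(f)\le1}\sum_e|F_e||\nabla_ef| .$$

*Eliminating* a vertex $v$ of total conductance $d$ deletes it and adds $c_{uv}c_{u'v}/d$ to each $c_{uu'}$. This minimizes $\mathcal D$ over $f(v)$, so it preserves the energy of charges that vanish at $v$.

To choose a pairing, give each index $i$ two vertices $i^+$ and $i^-$, with charges $q(i^\pm)=\pm1$. Place a conductance $c_{ij}\ge0$ between $i^+$ and $j^-$ for $i\ne j$, and consider

$$\sigma=\inf\Big\{\mathcal E(q):\ \sum_{i\ne j}c_{ij}\|z_i+z_j\|^2\le\|Ax\|^2\ \text{ for all }x\Big\}. \tag{3.1}$$

This is a semidefinite program, because $\mathcal E(q)\le t$ means $\begin{pmatrix}t&q^\top\\q&L\end{pmatrix}\succeq0$. It leads to Algorithm 1.

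**Algorithm 1** Reordered RSGS

**Input:** $A$, $b$, $x_0$. **Output:** $x_k$.

1. Find conductances feasible for (3.1) with $\mathcal E(q)\le2\sigma$.
2. Use Lemma 6 to match each $i^+$ to a vertex $\pi(i)^-$.
3. Take alternate edges along each cycle of the permutation $\pi$. Pair the indices left over from odd cycles arbitrarily. Call the result $\mathcal P$.
4. Compute probabilities $p_B$ for $\mathcal P$ as in Lemma 2.
5. For $k=0,1,\dots$, draw $B$ with probability $p_B$ and apply (1.2).

Steps 1–4 do not depend on $b$. The analysis needs six lemmas.

**Lemma 1.** *Let $M_1,\dots,M_\ell$ be linear maps between Euclidean spaces, with a common domain, and let $\gamma=\max_{\|y\|=1}\sum_j\|M_jy\|$. There is a positive probability vector $p$ with*

$$\sum_j\|M_jy\|^2/p_j\le2\gamma^2\|y\|^2\quad\text{for all }y.$$

*No $p$ gives a constant below $\gamma^2$. Thus a semidefinite program finds $p$ and estimates $\gamma$ within a factor $\sqrt2$.*

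*Proof.* By the minimax theorem, the infimum of the attainable constants is the maximum of $\big(\sum_j(\operatorname{tr}M_jYM_j^\top)^{1/2}\big)^2$ over $Y\succeq0$ of trace one.

A centered Gaussian vector $g$ satisfies $(\mathbb E\|g\|^2)^{1/2}\le\sqrt{\pi/2}\,\mathbb E\|g\|$, by diagonalization and concavity of the square root. Apply this to $M_jg$ with $g\sim N(0,Y)$. The maximum is at most $(\pi/2)\gamma^2$. The lower bound is the Cauchy-Schwarz inequality. □

**Lemma 2.** *Every partition $\mathcal P$ has probabilities $p_B$ for which*

$$\mathbb E\|x_k-x_*\|^2_{A^\top A}\le\Big(1-\frac1{2\Phi(\mathcal P)^2}\Big)^k\|x_0-x_*\|^2_{A^\top A}. \tag{3.2}$$

*Moreover, $\Phi(\mathcal P)^2/3\le\tau(\mathcal P)\le4\Phi(\mathcal P)^2$.*

*Proof.* Let $P_B=A_BA_B^\dagger$ and $y_k=A(x_*-x_k)$, so that $y_{k+1}=(I-P_B)y_k$. Choose $p$ by applying Lemma 1 to the maps $Ax\mapsto z_B$. For $y=Ax$,

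$$\|y\|^2=\sum_B\langle P_By,z_B\rangle\le\Big(\sum_Bp_B\|P_By\|^2\Big)^{1/2}\sqrt2\,\Phi\|y\|.$$

This proves (3.2). Since $\Phi\ge1$, it also gives $\tau\le\lceil2\Phi^2\ln4\rceil\le4\Phi^2$.

For the lower bound, let $x$ attain $\Phi$. Since $A^\top$ maps $\operatorname{range}(A)$ onto $\mathbb R^n$, we can choose $y_0\in\operatorname{range}(A)$ with $P_By_0=z_B/\|z_B\|$ for all $B$, reading $0/0$ as $0$. Then $\|y_0\|\ge\langle y_0,Ax\rangle=\Phi$.

Take any sequence of steps, and put $h_t=y_t-y_{t+1}$ and $\theta=\|y_k\|/\|y_0\|$. We have $\langle y_0,h_t\rangle\le\|h_t\|$ and $\sum_{t<k}\|h_t\|^2=(1-\theta^2)\|y_0\|^2$. Hence

$$(1-\theta)\|y_0\|^2\le\langle y_0,y_0-y_k\rangle\le\sqrt{k(1-\theta^2)}\,\|y_0\|.$$

If $\theta\le1/2$, then $k\ge\Phi^2(1-\theta)/(1+\theta)\ge\Phi^2/3$. □

**Lemma 3.** *In a connected network, every tree $T$ on $V$, made of edges or not, satisfies $W\le2\sum_{e\in T}R_e$. If nonnegative edge weights $w$ give every cut weight at least $\theta>0$, then $W\le16\theta^{-2}\sum_ew_e^2/c_e$.*

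*Proof.* Eliminate a leaf $v$ of $T$, and let $W'$ belong to the resulting network. Let $d$ be the total conductance at $v$, and $\mu_u=c_{uv}/d$. Translate the points $a_u=(L^\dagger)^{1/2}\mathbf 1_u$ so that $\sum_{u\ne v}\mu_ua_u=0$.

Then $a_v=L^{1/2}\mathbf 1_v/d$. This vector has squared norm $1/d$. It is orthogonal to all differences of the other points, and so to the points themselves. With $\alpha_u=\|a_u\|^2$, we get $R_{uv}=1/d+\alpha_u$ for every $u\ne v$.

Draw $u,u'$ independently from $\mu$, and put $\bar\alpha=\mathbb E\alpha_u$. Since $\mathbb Ea_u=0$,

$$\mathbb ER_{uu'}^2=\mathbb E(\alpha_u+\alpha_{u'})^2+4\,\mathbb E\langle a_u,a_{u'}\rangle^2\ge2\,\mathbb E\alpha_u^2+2\bar\alpha^2 .$$

Therefore

$$W-W'=d\,\mathbb ER_{uv}^2-\frac d2\,\mathbb ER_{uu'}^2\le\frac1d+2\bar\alpha-d\bar\alpha^2\le\frac2d .$$

This is at most twice the resistance of the pair of $T$ at $v$. Induction proves the first claim.

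For the second, let $T$ minimize $\sum_TR_e$. Let $k(t)$ count the components formed by the pairs with $R_e\le t$. Summing the cuts of these components gives $\sum_{R_e>t}w_e\ge\theta(k(t)-1)/2$. Hence

$$W\le2\int_0^\infty(k(t)-1)\,dt\le\frac4\theta\sum_ew_eR_e\le\frac4\theta\Big(W\sum_e\frac{w_e^2}{c_e}\Big)^{1/2}.\qquad□$$

A *random rounding* $H$ of $w\ge0$ has independent entries $H_e\in\{\lfloor w_e\rfloor,\lceil w_e\rceil\}$ with mean $w_e$. Their variances are at most $w_e$.

**Lemma 4.** *In a connected network with $W\le Z$, let $w\ge0$ be edge weights with $\sum_ew_e^2/c_e\le a^2Z$. A random rounding $H$ of $w$ satisfies $\mathbb E\|H\|_c\le(a+\sqrt{2a})\sqrt Z$.*

*Proof.* Cauchy-Schwarz gives $\|w\|_c\le a\sqrt Z$ and $\sum_ew_eR_e\le aZ$. Let $H'$ be an independent copy of $H$, put $\eta_e=|H_e-H'_e|$, and let $\epsilon_e$ be independent random signs.

The contraction principle [21, Lemma 26.9] states that $\mathbb E\sup_t\sum\epsilon_e|t_e|\le\mathbb E\sup_t\sum\epsilon_et_e$ for any bounded set of vectors $t$. Together with symmetrization, it gives

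$$\mathbb E\|H\|_c-\|w\|_c\le\mathbb E\sup_{\mathcal D(f)\le1}\sum_e\epsilon_e\eta_e|\nabla_ef|\le\mathbb E\Big\|\sum_e\epsilon_e\eta_e\chi_e\Big\|\le\Big(2\sum_ew_eR_e\Big)^{1/2}.\qquad□$$

**Lemma 5.** *Let $q$ be an integer charge of sum zero in a connected network, and let $Z\ge\max\{W,\mathcal E(q)\}$. There is an integer flow $F$ with $\operatorname{div}F=q$ and $\|F\|_c\le800\sqrt Z$.*

*Proof.* We first find a cheap spanning tree, and then use it to absorb rounding errors.

*Step 1.* Select edges in rounds $t=0,1,\dots$. Let $Q_t$ project onto the part of $\mathbf 1^\perp$ orthogonal to all previously selected $\chi_e$, and put $\rho_e=\|Q_t\chi_e\|^2$. In round $t$, select the support of a random rounding $H$ of $w_e=3c_e\rho_e$.

Let $X=\sum_{\rho_e>0}H_e\,Q_t\chi_e\chi_e^\top Q_t/\rho_e$. Given the past, $\mathbb EX=3Q_t$ and $\mathbb EX^2\preceq12Q_t$. The matrix $Q_{t+1}$ projects onto the kernel of $X$ within the range of $Q_t$. Thus

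$$\mathbb EQ_{t+1}\preceq\mathbb E(Q_t-X/4)^2\preceq Q_t/4 .$$

Almost surely $Q_t$ reaches zero, and the selected edges then connect $V$. In round $t$,

$$\mathbb E\sum_e w_e^2/c_e\le9\sum_ec_eR_e\,\mathbb E\rho_e\le9\cdot4^{-t}Z.$$

Apply Lemma 4 and Jensen's inequality, and note that $\sum_t(3\cdot2^{-t}+\sqrt{6\cdot2^{-t}})<15$. We obtain a spanning tree $T$ with $\|\mathbf 1_T\|_c\le15\sqrt Z$. By Lemma 1, there are $r_e>0$ with

$$\sum_{e\in T}r_e=450Z,\qquad\sum_{e\in T}(\nabla_ef)^2/r_e\le\mathcal D(f). \tag{3.3}$$

*Step 2.* We construct flows $F_t$ with $\sum_eF_{t,e}^2/c_e\le16^{-t}Z$. Let $F_0$ be the electrical current of $q$.

Given $F_t$, let $H_t$ be a random rounding of $2^t|F_t|$, and put $Y_t=2^{-t}\operatorname{sign}(F_t)H_t$. Form an auxiliary network by adding the conductance $\kappa_t^2/r_e$ to each $e\in T$, where $\kappa_t=1440\cdot2^t$. By Lemma 3, its resistances $R'_e$ satisfy $\sum_ec_e(R'_e)^2\le900Z/\kappa_t^2$. The expected energy of $\operatorname{div}(F_t-Y_t)$ in this network is therefore at most

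$$2^{-t}\sum_e|F_{t,e}|R'_e\le2^{-t}\cdot4^{-t}\sqrt Z\cdot\frac{30\sqrt Z}{\kappa_t}=\frac{16^{-t}Z}{48}.$$

By Markov's inequality and Lemma 4, with probability at least $1/3$ this energy is at most $16^{-t-1}Z$ and also

$$\|H_t\|_c\le3\big(2^{-t}+2^{(1-t)/2}\big)\sqrt Z .$$

Fix such an outcome. Split the electrical current of $\operatorname{div}(F_t-Y_t)$ into a part $F_{t+1}$ through the original conductances and a part $J_t$ through the added ones. Then $F_{t+1}$ satisfies the required bound. By (3.3),

$$\|J_t\|_c\le\Big(\sum_{e\in T}J_{t,e}^2r_e\Big)^{1/2}\le\kappa_t4^{-t-1}\sqrt Z=360\cdot2^{-t}\sqrt Z .$$

Stop when $\sum_e|F_{t,e}|\le1$, and reroute this last $F_t$ along $T$. The resulting flow $J$ has $|J|\le\mathbf 1_T$. Now $\tilde F=J+\sum_t(Y_t+J_t)$ has divergence $q$, and $\|\tilde F\|_c\le(15+21+720)\sqrt Z$.

By flow integrality, the entries of $\tilde F$ can be rounded up or down without changing the divergence. This increases $|\tilde F|$ by at most $\mathbf 1_T+\sum_tH_t$, and the norm by at most $36\sqrt Z$. □

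In general $W$ can be far larger than $\mathcal E(q)$. The next lemma removes the dependence on $W$, by allowing pairs that are not edges.

**Lemma 6.** *Let every vertex of a network have charge $q(u)=\pm1$, and suppose that $\mathcal E=\mathcal E(q)$ is finite. There is a bijection $\pi$ from the positive to the negative vertices such that*

$$\sum_{q(u)=1}|f(u)-f(\pi(u))|\le C_0\sqrt{\mathcal E\,\mathcal D(f)}\quad\text{for all }f,$$

*where $C_0$ is an absolute constant.*

*Proof.* We show by induction on $|V|$ that some integer flow $F$ with divergence $q$ satisfies

$$\sum_e|F_e||\nabla_ef|\le800^3\,\mathcal E+\mathcal D(f)\quad\text{for all }f. \tag{3.4}$$

Decomposing $F$ into paths and cycles, and rescaling $f$, then proves the lemma. The empty network is trivial.

Let $\varphi$ be the potential of $q$, and orient the pairs so that the current $I_e=c_e\nabla_e\varphi$ is nonnegative. For $U\subseteq V$, the currents leaving and entering $U$ satisfy $\operatorname{out}(U)-\operatorname{in}(U)=q(U)\in\mathbb Z$.

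Call a nonempty set *quiet* if $\operatorname{out}(U)+\operatorname{in}(U)\le2/5$. The set $V$ is quiet. Let $S$ be a quiet set that is minimal under inclusion. Then

$$q(S)=0,\qquad\operatorname{in}(S)=\operatorname{out}(S)\le1/5.$$

Put $E_S=\sum_{e\subseteq S}I_e^2/c_e$, and let $\mathcal D_S$ and $W_S$ refer to the network induced on $S$.

*Routing the charges in $S$.* If $\emptyset\ne U\subsetneq S$, neither $U$ nor $S\setminus U$ is quiet. The edges between them therefore carry total current greater than $1/5$. So the induced network is connected, and Lemma 3 gives $W_S\le400E_S$.

If $U\subseteq S$ and $q(U)\ge1$, the current directed from $U$ to $S\setminus U$ is at least $q(U)-1/5\ge\frac45q(U)$. By the max-flow min-cut theorem, there is a flow $Y$ inside $S$ with

$$\operatorname{div}Y=q|_S,\qquad0\le Y\le\tfrac54I .$$

Its energy is at most $\frac{25}{16}E_S$. Lemma 5 with $Z=400E_S$ gives an integer flow $F_S$ of divergence $q|_S$ such that

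$$\sum_e|F_{S,e}||\nabla_ef|\le800\sqrt{400E_S\mathcal D_S(f)}\le\tfrac14800^3E_S+\tfrac12\mathcal D_S(f). \tag{3.5}$$

*The decrease in energy.* For $\min_S\varphi\le t<\max_S\varphi$, let $U_t=\{u\in S:\varphi(u)>t\}$. No current enters $U_t$ from $S\setminus U_t$. Thus $\operatorname{in}(U_t)\le1/5$, and the integer $q(U_t)$ is nonnegative. If it were zero, $U_t$ would be quiet. Hence $q(U_t)\ge1$ and $\operatorname{out}(U_t)\le\frac65q(U_t)$. Integrating over $t$ gives

$$E_S=\sum_{e\subseteq S}I_e\nabla_e\varphi\le\frac65\sum_{u\in S}q(u)\varphi(u)=\frac65\sum_e\frac{Y_eI_e}{c_e}.$$

Since $Y_e^2\le\frac54Y_eI_e$, it follows that

$$\sum_{e\subseteq S}\frac{(I_e-Y_e)^2}{c_e}\le E_S-\frac34\sum_e\frac{Y_eI_e}{c_e}\le\frac38E_S .$$

Halve the conductances inside $S$. The flow $I-Y$ routes the charges outside $S$, and now has energy at most $\mathcal E-E_S/4$.

Next eliminate all vertices of $S$. The remaining charges still have energy at most $\mathcal E-E_S/4$, and the new quadratic form is at most $\mathcal D-\frac12\mathcal D_S$. Apply the induction hypothesis and add (3.5). This gives (3.4). □

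We can now state the main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $A$ of full column rank and all $b$ and $x_0$, Algorithm 1 satisfies*

$$\mathbb E\|x_k-x_*\|^2_{A^\top A}\le\Big(1-\frac1{C\tau_*}\Big)^k\|x_0-x_*\|^2_{A^\top A},\qquad k\ge0.$$

*For rational $A$, Steps 1–4 can be carried out in expected polynomial time.*

*Proof.* Let $\mathcal P_*$ attain $\tau_*$, put $\Phi_*=\Phi(\mathcal P_*)$, and take its probabilities $p$ from the proof of Lemma 2. For $B=\{i,j\}\in\mathcal P_*$, set $c_{ij}=c_{ji}=1/(4\Phi_*^2p_B)$, and set the other conductances to zero. This is feasible for (3.1), so

$$\sigma\le8\Phi_*^2\le24\tau_* .$$

Now consider the network of Step 1. Apply Lemma 6 to $f(i^\pm)=\pm\langle g,z_i\rangle$, and average over a standard Gaussian vector $g$. Since $\mathbb E\mathcal D(f)\le\|Ax\|^2$,

$$\sum_i\|z_i+z_{\pi(i)}\|\le2C_0\sqrt\sigma\,\|Ax\|\quad\text{for all }x.$$

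If $i$ is left over from an odd cycle, then $2z_i$ is an alternating sum of the vectors $z_j+z_{\pi(j)}$ around that cycle. By the triangle inequality, Step 3 therefore increases the left side by a factor of at most $3/2$. Thus $\Phi(\mathcal P)^2\le9C_0^2\sigma\le216C_0^2\tau_*$, and (3.2) gives the estimate.

It remains to check the running time. The semidefinite programs have strictly feasible points of polynomial bit size and are needed only to constant relative accuracy. The ellipsoid method solves them. Minimal quiet sets and the flows $Y$ are found by minimum cut and maximum flow computations.

In Lemma 5, each random construction can be tested by Lemma 1 and repeated until it is within a constant factor of its bound in expectation. This changes only the constants. The first step takes $O(\log|V|)$ rounds in expectation. The second takes polynomially many, since $\sum_e|F_{t,e}|\le4^{-t}(Z\sum_ec_e)^{1/2}$.

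Finally, after each stage of Lemma 6, round the conductances down to $O(\log n)$ significant bits, with relative error at most $1/(4n)$. Over at most $n+1$ stages this costs a bounded factor. The exponents also stay polynomial. Indeed, an edge at stage $j$ comes from a simple path, with $k$ edges say, of the original network. Induction on the eliminations bounds its conductance below by $d(4^{-j}c_{\min}/d)^k$. Here $d$ is the largest total conductance at an original vertex, and $c_{\min}$ is the smallest original edge conductance. □

**Remark 1.** *Cauchy-Schwarz gives $\Phi(\mathcal P)^2\le\|A\|_F^2/\lambda_{\min}(A^\top A)$. So, although our $C$ is large, the gap in (3.2) is never below $\lambda_{\min}(A^\top A)/(2\|A\|_F^2)$. Theorem 1 also holds if Step 5 chooses the pair that maximizes $\|P_B(b-Ax_k)\|$.*

### 3.2. Uniform sampling

The quantity $\Lambda$ is a sum of squares, so the triangle inequality no longer lets us replace long paths by pairs. Two further lemmas deal with this.

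**Lemma 7.** *Let a multigraph on $N$ vertices have maximum degree at most $\Delta$ and charges $q(u)=\pm1$. Suppose that at least $|q(U)|$ edges leave each vertex set $U$. One can find in polynomial time a bijection $\pi$ from the positive to the negative vertices such that every Euclidean-valued $f$ satisfies*

$$\sum_{q(u)=1}\|f(u)-f(\pi(u))\|^2\le O(\Delta^2\log^2N)\sum_e\|\nabla_ef\|^2 .$$

*Proof.* Take layers $0,\dots,R$ of the vertex set, where $R=\lfloor4\Delta\ln(N+1)\rfloor+1$. Join each vertex to its next copy by an arc of infinite capacity. For each edge $uv$, add unit arcs from each copy of $u$ to the next copy of $v$, and vice versa. Give the positive vertices $V^+$ unit supply in layer $0$, and the negative vertices $V^-$ unit demand in layer $R$.

An integer flow meeting all demands gives a bijection whose paths have at most $R$ edges, with each edge used at most $2R$ times. Cauchy-Schwarz then proves the claim.

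Suppose there is no such flow. A minimum cut gives sets $U_0\subseteq\dots\subseteq U_R$ with

$$|V^+\cap U_0|-|V^-\cap U_R|\ge1+\sum_{r<R}e_r,$$

where $e_r$ counts the edges from $U_r$ to the complement of $U_{r+1}$. Put

$$\alpha_r=\tfrac12+|V^+\cap(U_r\setminus U_0)|,\qquad\beta_r=\tfrac12+|V^-\cap(U_R\setminus U_r)|.$$

Then

$$\alpha_r+\beta_r+e_r\le q(U_r)\le e_r+\Delta(\alpha_{r+1}-\alpha_r+\beta_r-\beta_{r+1}).$$

Hence $\alpha_r/\beta_r$ grows by a factor of at least $1+1/\Delta$ at every step. It stays in $[1/(N+1),N+1]$, which contradicts the choice of $R$. □

**Lemma 8.** *Let a digraph of size $N$ carry a positive semidefinite $d\times d$ matrix on each arc. Suppose that the matrices along some $s$–$t$ walk of length $2^h$ have sum $\preceq I$. A semidefinite program of size $N^{O(h+1)}\operatorname{poly}(d)$ yields a random $s$–$t$ walk whose sum has norm at most $(h+2)\ln(6d)$ with probability at least $1/2$.*

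*Proof.* Let $K_0(u,v)$ be the convex hull of the matrices $\preceq I$ on arcs from $u$ to $v$. Define

$$K_{j+1}(u,v)=\operatorname{conv}\bigcup_w\{X+X':\ X\in K_j(u,w),\ X'\in K_j(w,v),\ X+X'\preceq I\}.$$

The set $K_h(s,t)$ is nonempty. Unfold the recursion, and multiply each matrix by the product of the convex weights above it. This gives a semidefinite program for a point of $K_h(s,t)$ together with its full representation.

From a represented $X\in K_j(u,v)$, sample a walk by choosing a term according to its convex weight and sampling its two halves independently. Let $\hat X$ be the sum along this walk.

We use the following inequality [22, Corollary 3.3 and Lemma 5.8]. If $0\preceq M\preceq I$ is random, $Y$ is a fixed symmetric matrix and $\theta\ge0$, then

$$\mathbb E\operatorname{tr}\exp(Y+\theta M)\le\operatorname{tr}\exp\big(Y+(e^\theta-1)\mathbb EM\big).$$

Put $\theta_{-1}=1/(h+2)$ and $\theta_j=e^{\theta_{j-1}}-1$. Then

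$$\mathbb E\operatorname{tr}\exp(Y+\theta_{-1}\hat X)\le\operatorname{tr}\exp(Y+\theta_jX).$$

This follows by induction on $j$: treat the two halves in turn, and apply the cited inequality to the choice of term. Since $1/\theta_j\ge1/\theta_{j-1}-1$, we have $\theta_h\le1$. Take $Y=0$ and use Markov's inequality. □

In finite precision, we keep the linear constraints exact and allow an exponentially small error in the matrix inequalities. Outside an event of negligible probability, this only replaces $I$ by $2I$.

**Theorem 2.** *For rational $A$ of full column rank, a randomized algorithm finds, with probability at least $1/2$, a pairing with $\Lambda(\mathcal P)\le C(\log 2n)^{C}\Lambda_*$, where $C$ is an absolute constant. Its running time is $n^{O(\log n)}$ times a polynomial in the input length.*

*Proof.* Let $Q_{ij}$ be the matrix of the form $\|z_i+z_j\|^2$ in coordinates where $\|Ax\|$ is the Euclidean norm. Then $\Lambda(\mathcal P)=\|\sum_{e\in\mathcal P}Q_e\|$. By trying powers of two and keeping the best output, we may assume that a number $\hat\Lambda\in[\Lambda_*,2\Lambda_*]$ is known.

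*Step 1: signed weights.* We find integers $w_e$, possibly negative, such that for all $i$

$$\sum_{e\ni i}w_e=1,\qquad\sum_{e\ni i}|w_e|\le\Delta,\qquad\sum_e|w_e|Q_e\preceq\Delta\hat\Lambda I, \tag{3.6}$$

with $\Delta=O(\log^5n)$. Start from $w=0$. We keep every degree $\sum_{e\ni i}w_e$ in $\{0,1\}$, and let $U$ be the set of indices of degree zero.

In one phase, make $|w_e|$ *old* copies of each pair $e$, with sign $-\operatorname{sign}w_e$. Add the pairs of an optimal pairing, with positive sign. At each index, positive ends outnumber negative ends by one on $U$, and by zero elsewhere. Linking opposite ends gives $|U|/2$ edge-disjoint alternating trails. They begin and end with positive edges, and join the indices of $U$ in pairs.

Split $U$ at random into $U_1$ and $U_2$. With probability at least $1/2$, at least $k=\lceil|U|/4\rceil$ trails join the two parts. Build a digraph on the vertices $i^\pm,s,t$ with these arcs:

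- a *new* arc $i^+\to j^-$ for all $i\ne j$;
- for each old copy of $\{i,j\}$, the arcs $i^+\to j^-$ and $j^+\to i^-$ if it is positive, and their reverses if it is negative;
- arcs $s\to i^+$ for $i\in U_1$, and $j^-\to t$ for $j\in U_2$.

Give a new arc the matrix $(Q_{ij}/\hat\Lambda)\oplus\operatorname{diag}(\mathbf 1_i+\mathbf 1_j)$. Give every other arc a unit diagonal entry in a coordinate of its own. Connect $k$ copies of this digraph in series, with the same matrices in each. Add a zero loop at the end to pad the length.

The trails give a walk of polynomial length with sum $\preceq I$. Lemma 8, repeated with new splits if necessary, gives $k$ walks from $s$ to $t$ whose total has norm at most $\gamma=O(\log^2n)$. They use each arc at most $\gamma$ times. By flow integrality, their arcs contain at least $k/\gamma$ arc-disjoint $s$–$t$ paths.

Along these paths, add $1$ to $w_{ij}$ for each arc $i^+\to j^-$, and subtract $1$ for each arc $i^-\to j^+$. The ends acquire degree one, and the other degrees do not change. Old arcs move $w_e$ toward the opposite sign by at most $2|w_e|$, so only new arcs can increase $|w_e|$.

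A phase thus removes at least $|U|/(2\gamma)$ indices from $U$, and adds at most $\gamma$ to $\Delta$. After $O(\gamma\log n)$ phases we have (3.6).

*Step 2: a permutation.* Join $i^+$ to $j^-$ by $|w_{ij}|$ edges. The weights $w_{ij}$ form a flow for the charges $q(i^\pm)=\pm1$, so the cut condition of Lemma 7 holds. Taking $f(i^\pm)=\pm z_i$, we get a permutation $\pi$ with $\|\sum_iQ_{i\pi(i)}\|\le\operatorname{polylog}(n)\hat\Lambda$.

*Step 3: odd cycles.* Consider the graph on the indices formed by the cycles of $\pi$ and the support of $w$. By (3.6), each component has an even number of vertices, and hence of odd cycles of $\pi$.

Choose a spanning forest that contains all but one edge of every cycle of $\pi$. Color it properly by charges $q(i)=\pm1$, and put $f(i)=q(i)z_i$. Each forest edge $\{i,j\}$ then has $\|f(i)-f(j)\|=\|z_i+z_j\|$.

An even cycle has become a path of total charge zero. An odd cycle has become a path $i_1,\dots,i_\ell$ of total charge $q(i_1)=q(i_\ell)$. We can reverse this total as follows. Attach to $i_\ell$ a new leaf with charge $-q(i_1)$ and value $-f(i_1)$, and make the old vertex $i_1$ neutral. The new edge has the same cost as the omitted edge of the cycle.

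Any even set of vertices in a tree can be paired by edge-disjoint paths. Pair the ends $i_\ell$ of the odd cycles in this way, and use reversals so that paired cycles have opposite totals. Route the charges of each cycle to its last vertex, and the totals along the pairing paths. This flow has absolute value at most two on each edge.

Contract each neutral vertex into its successor on the extended path, keeping the successor's value. The degrees remain $O(\Delta)$. Each remaining difference of $f$ is a sum of at most three former ones, so the sum of squares grows by a factor $O(\Delta)$.

Every index $i$ now has exactly one representative, with some charge $q=\pm1$ and value $qz_i$. Double the edges and apply Lemma 7. The resulting bijection is a pairing, and its differences have norms $\|z_i+z_j\|$. Each of the three steps lost a polylogarithmic factor. □

## 4. Examples

The examples in this section are exact constructions. For a nonzero integer vector $w$ with $\mathbf 1^\top w=0$ and $0<\varepsilon\le1$, let

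$$A=\begin{pmatrix}\mathbf 1^\top\\ \varepsilon\Pi\\ \varepsilon^2I\end{pmatrix},\qquad\Pi=I-\frac{ww^\top}{\|w\|^2}.$$

With $\omega(\mathcal P)=\sum_{B}|\sum_{i\in B}w_i|$, every partition satisfies

$$\frac{\omega(\mathcal P)}{\varepsilon^2\|w\|}\le\Phi(\mathcal P)\le\frac{\omega(\mathcal P)}{\varepsilon^2\|w\|}+\frac{3\sqrt n}\varepsilon. \tag{4.1}$$

The lower bound comes from $x=w$. For the upper bound, write $x=\alpha w+\Pi x$. Then $\sum_B\|z_B\|\le|\alpha|\omega(\mathcal P)+\sqrt n\|\Pi x\|+2\varepsilon\sqrt n\|x\|$, while $\varepsilon\|\Pi x\|$ and $\varepsilon^2\|x\|$ are at most $\|Ax\|$.

Take $w=(1,-1,-1,1)^\top$. By Lemma 2, the symmetric pairing has $\tau\ge\varepsilon^{-4}$, whereas $\{1,2\},\{3,4\}$ has $\tau\le144\varepsilon^{-2}$. So no selection rule can make up for a poor ordering. The same family gives the first part of the next theorem.

**Theorem 3.** *For rational matrices of full column rank, the following problems are NP-hard.*

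*(a) For fixed integers $s\ge3$ and $a\ge1$, find a partition into blocks of at most $s$ columns that minimizes $\tau$ among such partitions within a factor $2^{n^a}$. The same holds for $\Lambda$.*

*(b) For any fixed $K\ge1$, find a pairing with $\Lambda(\mathcal P)\le K\Lambda_*$. The same holds for minimizing the block Jacobi condition number $\lambda_{\max}/\lambda_{\min}$ of $D_{\mathcal P}^{-1}A^\top A$.*

*Proof of (a).* Numerical three-dimensional matching is NP-complete [23]. After a shift, it asks whether three equally long lists of integers, of total sum zero, can be split into zero-sum triples with one entry from each list.

Append $s-3$ lists of zeros. Call the entries $t_i$, and let $\Omega=1+\sum_i|t_i|$. Define $w_i=t_i+\Omega(s+1)^k$ in list $k<s$, and $w_i=t_i-\Omega\sum_{k=1}^{s-1}(s+1)^k$ in list $s$.

Suppose that a nonempty set of at most $s$ entries has zero $w$-sum. Then its multiples of $\Omega$ cancel, and its $t$-sum is zero. By uniqueness of digits in base $s+1$, it has one entry from each list. So the partitions with $\omega(\mathcal P)=0$ are exactly those that give solutions of the instance.

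By (4.1), these partitions have $\Phi\le3\sqrt n/\varepsilon$, and all others have $\Phi\ge1/(\varepsilon^2\|w\|)$. We also have $\Phi^2/3\le\tau\le4\Phi^2$ and $\Phi^2/n\le\Lambda\le\Phi^2$. An $\varepsilon$ of polynomial bit length makes both gaps exceed $2^{n^a}$.

*Proof of (b).* Fix $r\ge2$. We pass from a 3-CNF formula to a colored graph, then to vectors, and then to a matrix.

*The graph.* Let $\Gamma_1$ consist of the clauses in series, each a bundle of parallel edges labelled by its literals. Obtain $\Gamma_{j+1}$ by replacing each edge of $\Gamma_1$ with a copy of $\Gamma_j$. Let $s,t$ be the terminals of $\Gamma_r$. Its edges carry $r$-tuples of literals. Two edges *clash* if they have opposite literals in some position.

If the formula is satisfiable, some $s$–$t$ path has no clash. Otherwise, by induction on $r$, every $s$–$t$ path has $2^r$ pairwise clashing edges.

Make a color for each set of $2^r$ pairwise clashing edges. Replace each edge by a path with two uncolored edges and one edge of each color that contains it. The resulting graph $\Gamma$ has polynomially many edges, say $\nu$. In the satisfiable case, some $s$–$t$ path uses each color at most once. Otherwise, every such path uses some color $2^r$ times.

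*The vectors.* Subdivide each edge of $\Gamma$ into $T=(8\nu2^r)^2$ unit conductances. Let $u_v=\nabla L^\dagger\mathbf 1_v$, a rational vector indexed by the new edges. Then

$$\sum_e(\nabla_eu)(\nabla_eu)^\top\preceq I,\qquad\|u_v-u_{v'}\|^2=R_{vv'}\ge\frac{\operatorname{dist}(v,v')}{4\nu}.$$

The last bound holds because at most $4\nu$ edges join two consecutive distance levels from $v$.

For each color $C$, let $\psi_C(v)=\min\{j,T-j\}/\sqrt T$ at the $j$-th point of an edge of color $C$, and let $\psi_C=0$ elsewhere. Put $p_v=(u_v,(\psi_C(v))_C)$.

Form the vectors $(p_v,2^r,0)$ for $v\ne t$ and $-(p_v,2^r,0)$ for $v\ne s$. Form a second family in the same way from $(-p_v,0,2^r)$. Call all these vectors $h_1,\dots,h_n$. Their sum is zero. Define

$$\mu(\mathcal P)=\Big\|\sum_{\{i,j\}\in\mathcal P}(h_i+h_j)(h_i+h_j)^\top\Big\|.$$

In the satisfiable case, take a path that uses each color at most once. In each family, pair the positive vector of each vertex of the path with the negative vector of the next. Off the path, pair the two vectors of each vertex. Each family contributes at most $2$, so $\mu\le4$.

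In the unsatisfiable case, suppose that $\mu(\mathcal P)<2^{r-2}$. Then every pair consists of a positive and a negative vector of one family, at vertices no more than $T/8$ apart. Following the pairs of the first family from $s$ leads to $t$ through distinct vertices, which we call stops.

Join consecutive stops by shortest paths. The edges of $\Gamma$ that this walk crosses from end to end contain an $s$–$t$ path. So $2^r$ of them share a color $C$.

Each of these crossings has a stop with $\sqrt T\psi_C\le T/8$ and a later stop with $\sqrt T\psi_C\ge3T/8$. The increments of $\sqrt T\psi_C$ are integers, so the squared increments of $\psi_C$ between these two stops sum to at least $1/4$. The crossings are disjoint in time. Hence $\mu(\mathcal P)\ge2^{r-2}$, a contradiction.

*The matrix.* Let $H$ have rows $h_i^\top$, and put

$$A=\begin{pmatrix}\mathbf 1^\top\\ \varepsilon\,[\,I\ \ \varepsilon^{-1}H\,]^\dagger\end{pmatrix},\qquad G=A^\top A=\mathbf 1\mathbf 1^\top+\varepsilon^2(I+\varepsilon^{-2}HH^\top)^{-1}.$$

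Let $J_{\mathcal P}$ be the block diagonal part of $\mathbf 1\mathbf 1^\top$. Since $H^\top\mathbf 1=0$,

$$HH^\top\preceq\varepsilon^4G^{-1}\preceq HH^\top+\varepsilon^2I,\qquad J_{\mathcal P}\preceq D_{\mathcal P}\preceq J_{\mathcal P}+\varepsilon^2I .$$

Now $\mu(\mathcal P)=\|H^\top J_{\mathcal P}H\|$ and $\Lambda(\mathcal P)=\lambda_{\max}(D_{\mathcal P}G^{-1})$. Thus

$$\mu(\mathcal P)\le\varepsilon^4\Lambda(\mathcal P)\le\mu(\mathcal P)+\varepsilon^2(\|H\|^2+3).$$

Choose $\varepsilon$ so that the last term is at most one. Then $\varepsilon^4\Lambda_*\le5$ in the satisfiable case, and $\varepsilon^4\Lambda_*\ge2^{r-2}$ otherwise. Take $2^{r-2}>5K$.

Finally, every pairing has $n/3\le\lambda_{\max}(D_{\mathcal P}^{-1}G)\le n/2$. The lower bound follows from the test vector $\mathbf 1$, and the upper bound from the number of blocks. Increasing $r$ by one proves the claim for the condition number. □

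## 5. Conclusions

When the sampling probabilities may be chosen freely, the column pairs of RSGS can be selected in expected polynomial time with only a constant loss against every pairing and selection rule. With uniform sampling, a constant loss is NP-hard to achieve, but a polylogarithmic one is attainable in randomized quasi-polynomial time. With blocks of three or more columns, even an exponential loss is NP-hard to achieve.

The comparisons concern exact steps on a fixed partition, and the worst initial error for each matrix. The constants are large. The further goal in [5], of finding a good partition in less time than it takes to solve the system, is not achieved here.
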